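# Convex Variational Inference without Super-Gaussianity: Gaussian Lower Bounds for Arbitrary Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to approximate a non-Gaussian posterior is to place a Gaussian function underneath each potential and to maximize the resulting lower bound on the partition function. Seeger and Nickisch proved that this relaxation is convex for all designs exactly when the potentials are log-concave. Their theorem assumes a Gaussian likelihood, and potentials which are scalar, smooth and super-Gaussian, hence symmetric up to a tilt. We remove all four assumptions. For any log-concave base factor, and log-concave potentials of any dimension that have a Gaussian lower bound at all, the search over *all* such bounds is jointly convex in their centres and covariance matrices.

We then sharpen the equivalence to an identity which no reparameterization can alter. The worst-case height, per potential, of a barrier between two settings of the variational parameters is exactly twice the amount by which the log potential fails to be concave.

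Finally, for Gaussian base factors, we show that the solution of the convex problem also yields an upper bound on the log partition function. For the original relaxation, this bound is a closed formula in the variational means and variances, and it is attained.

## 1 Introduction

The posterior of a generalized linear model is a product of simple factors, each depending on a few linear functions of the unknowns. Its normalization constant, mean and covariance are needed for model comparison and experimental design, and are rarely available in closed form. One of the oldest remedies is to bound each non-Gaussian factor from below by a Gaussian function (Jaakkola, 1997; Girolami, 2001; Palmer et al., 2006). The integral becomes tractable, and the bounds are tuned to make it as large as possible.

Seeger and Nickisch (2008, Theorem 3) determined when this tuning problem is convex; see also (Nickisch and Seeger, 2009; Seeger and Nickisch, 2011). With a Gaussian likelihood and scalar, twice differentiable, super-Gaussian potentials, log-concavity is sufficient, and it is necessary if the design is arbitrary.

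Super-Gaussianity is a strong requirement. It fails for probit, $\varepsilon$-insensitive and multi-class likelihoods, although all of them are log-concave and have Gaussian lower bounds. Such bounds need a free centre, and in several dimensions a free matrix. Seeger and Nickisch (2008) consider free centres in their Appendix A.4, where they treat the criterion as a sum of convex and concave parts. In their Section 5.1 they assert, without proof, extensions to multivariate bounds and to an unknown noise variance. The necessity part of their theorem concerns one particular parameterization, and so leaves room for a better one.

We give a general and quantitative form of their theorem. Symmetry, smoothness, scalar arguments and the Gaussian likelihood all turn out to be unnecessary (Theorem 3, part 1). When log-concavity fails, we find the exact worst-case size of the resulting barriers, which are present in every continuous parameterization and already for independent priors (part 2). We also address a question that convexity alone does not answer, namely how far the optimal bound is from the truth (Theorem 4).

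The closest other convexity result is due to Challis and Barber (2013). They prove that the Gaussian Kullback–Leibler bound is concave in the mean and Cholesky factor for log-concave potentials, and that it is at least as tight as the bounds studied here. It is a different relaxation, whose concave form has order $n^2$ variables for $n$ unknowns. Recent analyses of the Gaussian lower bound relaxation (Roy et al., 2025; Caprio et al., 2026) concern convergence and statistical risk, and stay within the super-Gaussian class. Quadratic majorizers of scalar functions are studied by de Leeuw and Lange (2009), and the largest Gaussian below a single log-concave function by Ivanov and Naszódi (2022). Our tools are classical: the theorem of Prékopa (1973), a matrix version of a formula of Hopf (1965), and the argument by which Ball (1991) bounds volume ratios.

Section 2 sets up the model and the relaxation. Convexity is treated in Section 3 and accuracy in Section 4. Section 5 covers unknown noise levels and computation, and Section 6 lists what remains open. The longer proofs are in Appendix A.

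## 2 Bayesian Inference with General Potentials. Variational Approximations

We consider posteriors on $\mathbb R^n$ of the form

$$
P(u|y)=Z^{-1}P_0(u)\prod_{i=1}^q t_i(s_i),\qquad s_i=B_iu\in\mathbb R^{d_i},\qquad 0<Z<\infty .
$$

The *base factor* $P_0\ge0$ is log-concave and will be kept exactly. We call it *Gaussian* if $P_0(u)=\exp(-\frac12\|y-Xu\|^2)$. The noise level is absorbed into $X$ and $y$, and $X=0$ is allowed.

Write $V_i=-\log t_i$. All potentials are assumed to be *admissible*, meaning that $V_i$ is continuous and, for some constant $K$,

$$
-K(1+\|s\|)\le V_i(s)\le K(1+\|s\|^2).
$$

The right inequality says that $t_i$ has at least one Gaussian lower bound, without which there is no relaxation to discuss. The left one holds for all bounded and all log-concave potentials. Every super-Gaussian potential is admissible.

### 2.1 Variational Lower Bounds

A Gaussian function on $\mathbb R^d$ has a centre $a$ and a covariance matrix $\Gamma\succ0$. For $\theta=(a,\Gamma)$, let

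$$
R_\theta(s)=(s-a)^T\Gamma^{-1}(s-a),\qquad h(\theta)=\sup_s\,[\,2V(s)-R_\theta(s)\,]\in(-\infty,\infty]. \tag{1}
$$

Then $e^{-(R_\theta+h(\theta))/2}$ is the largest multiple of $e^{-R_\theta/2}$ lying below $t$. Choosing one bound per potential, and now writing $\theta=(\theta_1,\dots,\theta_q)$, we obtain $\log Z\ge-\phi(\theta)/2$, where

$$
\phi(\theta)=\psi(\theta)+\sum_i h_i(\theta_i),\qquad
\psi(\theta)=-2\log\int P_0(u)\,e^{-\frac12\sum_iR_{\theta_i}(B_iu)}\,du. \tag{2}
$$

The variational problem is to minimize $\phi$, and the normalized integrand $Q$ approximates the posterior. For a Gaussian base factor, $Q=N(\hat u,A^{-1})$ with $A=X^TX+\sum_iB_i^T\Gamma_i^{-1}B_i$, and

$$
\psi(\theta)=\log|A|+\min_u\Big[\|y-Xu\|^2+\sum_iR_{\theta_i}(B_iu)\Big]-n\log2\pi. \tag{3}
$$

The minimum is attained at $\hat u$. The matrix $A$ is nonsingular because $Z<\infty$.

It is often useful to restrict the parameters. A *bound family* for $t$ is a convex set $\Theta$ of pairs $(a,\Gamma)$ which is tight, in the sense that

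$$
\inf_{\theta\in\Theta}\,[R_\theta(s)+h(\theta)]=2V(s)\quad\text{for all } s. \tag{4}
$$

By Theorem 1 below, the set of all pairs is a bound family, and so are the subsets with $\Gamma$ diagonal or a multiple of the identity.

A scalar potential is super-Gaussian if $\log t(s)=\alpha s+g(s^2)$ with $g$ convex and nonincreasing. By Fenchel duality, the ray

$$
\Theta=\{(\alpha\gamma,\gamma):\gamma>0\} \tag{5}
$$

is then a bound family. On these rays, $\phi$ is the criterion of Seeger and Nickisch (2008), up to an additive constant. Their relaxation is therefore a linear slice of (2).

## 3 Convexity Properties of Variational Inference

We measure the failure of log-concavity by the *defect*

$$
\delta(t)=\sup_{x,x',\ \lambda\in[0,1]}\big[V((1-\lambda)x+\lambda x')-(1-\lambda)V(x)-\lambda V(x')\big]\in[0,\infty].
$$

It vanishes exactly for log-concave $t$. We examine the two parts of (2) separately and then combine them.

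### 3.1 Some Convexity Results

**Theorem 1** *Let $t$ be admissible.*

1. *$h(a,\Gamma)=\sup_\xi\,[\,2V(a+\Gamma\xi)-\xi^T\Gamma\xi\,]$.*
2. *$h(a,\gamma I)\to2V(a)$ as $\gamma\to0$.*
3. *For all $\theta,\theta'$ and $\lambda\in(0,1)$,*
$$h((1-\lambda)\theta+\lambda\theta')\le(1-\lambda)h(\theta)+\lambda h(\theta')+2\delta(t),$$
*and $2\delta(t)$ is the smallest constant with this property.*

Part 1 is the substitution $s=a+\Gamma\xi$ in (1).

For part 2, note that $h(a,\Gamma)\ge2V(a)$. Given $\varepsilon>0$, continuity and quadratic growth provide a $K'$ with $2V(s)\le2V(a)+\varepsilon+K'\|s-a\|^2$ for all $s$. Hence $h(a,\gamma I)\le2V(a)+\varepsilon$ once $\gamma\le1/K'$.

For part 3, fix $\xi$. Both $a+\Gamma\xi$ and $\xi^T\Gamma\xi$ are linear in $\theta$, so the bracket in part 1 satisfies the stated inequality. The inequality survives the supremum over $\xi$. Taking $\Gamma=\Gamma'=\gamma I$ and $\gamma\to0$ shows that the constant cannot be lowered.

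For convex $V$ and $\Gamma=\gamma I$, joint convexity in $(a,\gamma)$ is familiar from Hopf's solution formula for Hamilton–Jacobi equations. What matters here is that the same parameters also make the coupling term convex.

**Theorem 2** *For a log-concave base factor, $\psi$ is finite and jointly convex in all centres and covariance matrices. Conversely, let $P_0$ be any positive, bounded, continuous function. If $\psi$ is convex for $q=1$ and $B_1=I$, then $P_0$ is log-concave.*

We have $R_\theta(s)=\max_\xi[2\xi^T(s-a)-\xi^T\Gamma\xi]$, which is jointly convex in $(s,a,\Gamma)$. The integrand in (2) is therefore log-concave in $(u,\theta)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the integral $J(\theta)\in(0,\infty]$ satisfies

$$
J((1-\lambda)\theta+\lambda\theta')\ge J(\theta)^{1-\lambda}J(\theta')^{\lambda}.
$$

At a point $\theta^0$ where all $h_i$ are finite, $J(\theta^0)<\infty$ because $Z<\infty$. The parameter set is open, so any $\theta$ is an endpoint of a segment with $\theta^0$ in its interior. Hence $J(\theta)<\infty$ as well. For the converse, $\psi(a,\gamma I)+n\log(2\pi\gamma)\to-2\log P_0(a)$ as $\gamma\to0$, and a pointwise limit of convex functions is convex.

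Seeger and Nickisch (2008, Sect. 3.1) suggest that convexity in the variances is special to Gaussian models. Theorem 2 shows that it is a consequence of log-concavity of the base factor.

### 3.2 Convex Variational Inference

Non-convexity in one set of coordinates need not be a real obstacle, so we use a quantity that does not depend on coordinates. Fix a bound family $\Theta_i$ for each potential, and let $\Theta=\prod_i\Theta_i$. The *barrier height* of the model is

$$
\beta=\sup_{\theta,\theta'}\Big[\inf_{\text{paths}}\ \sup_{\text{along the path}}\phi\ -\ \max\{\phi(\theta),\phi(\theta')\}\Big].
$$

Here $\theta,\theta'$ range over the points of $\Theta$ where $\phi$ is finite, and the infimum is over continuous paths in $\Theta$ joining them. If $\beta>0$, some sublevel set of $\phi$ is not path connected. No homeomorphism of $\Theta$ onto a convex set can then make $\phi$ convex, or even quasi-convex.

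**Theorem 3** *Consider admissible potentials of arbitrary dimensions, with arbitrary bound families.*

1. *For every log-concave base factor, all $B_i$, all $\theta,\theta'\in\Theta$ and $\lambda\in(0,1)$,*
$$\phi((1-\lambda)\theta+\lambda\theta')\le(1-\lambda)\phi(\theta)+\lambda\phi(\theta')+2\sum_i\delta(t_i).$$
*In particular $\beta\le2\sum_i\delta(t_i)$. If all potentials are log-concave, the variational problem is convex.*

2. *Let $t$ be an admissible potential with a bound family, and let $0<\delta'<\delta(t)$. For every sufficiently large $q$ there is a Gaussian base factor such that the model with $u=(s_1,\dots,s_q)$ and $t_1=\dots=t_q=t$ has $\beta\ge2q\delta'$.*

3. *Let the base factor be Gaussian and all potentials log-concave. If $\theta,\theta'\in\Theta$ give the approximations $N(\hat u,C^2)$ and $N(\hat u',C'^2)$, with $C,C'\succ0$, then*
$$\frac{\phi(\theta)+\phi(\theta')}2-\inf_\Theta\phi\ \ge\ \frac14\|X(\hat u-\hat u')\|^2+\log\frac{|(C+C')/2|^2}{|C|\,|C'|}.$$
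*All minimum points therefore share the same covariance matrix and the same $X\hat u$.*

Appendix A.1 contains the proof. Parts 1 and 2 together say that, over all models built from copies of one potential $t$,

$$
\sup\ \beta/q=2\delta(t).
$$

Thus log-concavity of $t$, convexity of all these problems, and the absence of barriers in all of them are equivalent. Restricting to the rays (5) and reading the identity only as "zero or not" recovers the equivalence of Seeger and Nickisch, without differentiability.

The theorem applies to the probit potential, which no tilt makes symmetric. It applies to $V(s)=\max(0,|s|-\varepsilon)$, which is symmetric but not super-Gaussian. It also applies to softmax and multi-class hinge likelihoods, and to priors given by any norm on a block of variables, such as isotropic total variation or the nuclear norm.

Outside the log-concave class, the theorem distinguishes mild from severe failures. If $t$ is a log-concave function times a factor with values in $[1,K]$, then $\delta(t)\le\log K$, and barriers are at most $2\log K$ per potential for every design. For Student's t potentials $\delta(t)=\infty$, and no bound of this kind exists.

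There is something new even for Laplace potentials. Several of them can be merged into one multivariate potential. Block-diagonal matrices reproduce the old bounds, so merging never loosens the relaxation, and by part 1 it preserves convexity.

The gain from merging can be strict. Let $P_0=1$ and $t_i(s)=e^{-|s|}$, and let the rows of $B$ be three unit vectors in the plane at angles of $120^\circ$. By symmetry and convexity, the original relaxation is optimal at equal widths $\gamma$, and gives

$$
Z\ge\max_\gamma\frac{4\pi\gamma}3e^{-3\gamma/2}=\frac{8\pi}{9e}.
$$

For the merged potential, take $a=0$ and $\Gamma=\frac12BB^T+\varepsilon I$. By (9) below, $h=2+3\varepsilon$, while $A\to2I$ as $\varepsilon\to0$. This gives $Z\ge\pi/e$.

## 4 Accuracy of the Relaxation

Convexity makes the best lower bound accessible. We now show that its optimality conditions also control the error $\mathcal E=\log Z+\phi(\theta)/2$. The base factor is Gaussian throughout this section.

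Define the slack of the $i$-th bound and its *contact set* by

$$
\Delta_i=\tfrac12\big(R_{\theta_i}+h_i(\theta_i)\big)-V_i\ \ge0,\qquad T_i=\{s:\Delta_i(s)=0\}.
$$

Directly from the definitions,

$$
\mathcal E=\log \mathrm E_Q\,e^{\sum_i\Delta_i(s_i)}=\mathrm{KL}(Q\,\|\,P(\cdot|y))+\sum_i\mathrm E_Q\,\Delta_i(s_i). \tag{6}
$$

Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of $s_i$ under $Q$, and write $z_i$ for $\Sigma_i$ when $d_i=1$. Put $\ell_i=\operatorname{tr}\Gamma_i^{-1}\Sigma_i$. Since $\sum_iB_i^T\Gamma_i^{-1}B_i\preceq A$, we have $\sum_i\ell_i\le n$, however many potentials there are.

**Theorem 4** *Suppose that each $B_i$ has full row rank and that each $V_i$ is convex with $V_i(s)=o(\|s\|^2)$ at infinity. Suppose also that there is no direction such that $V_i$ is affine on all lines parallel to it. Then $\phi$ attains its minimum over all Gaussian lower bounds. At any minimum point, each $T_i$ carries a finitely supported distribution $\nu_i$ with mean $\mu_i$ and covariance $\Sigma_i$, and the following hold.*

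1. *If $\rho_i$ is the maximum of $\|\Sigma_i^{-1/2}(x-\mu_i)\|$ over the support of $\nu_i$, then*
$$\mathcal E\le\frac12\sum_i\ell_i\log\frac{2e^2d_i\rho_i^2}{\pi}.$$

2. *If all potentials are scalar and $\kappa_i=\mathrm E_{\nu_i}|x-\mu_i|$, then*
$$\mathcal E\le\frac12\sum_i\ell_i\log\frac{2e\,z_i}{\pi\kappa_i^2}.$$

3. *If all potentials are scalar and super-Gaussian, the minimum over the rays (5) is attained, and it is a minimum over all Gaussian lower bounds. At such a point,*
$$\mathcal E\le\frac12\sum_i\frac{z_i}{\gamma_i}\log\Big[\frac{2e}\pi\Big(1+\frac{\mu_i^2}{z_i}\Big)\Big]\le\frac n2\log\Big[\frac{2e}\pi\Big(1+\frac1n\sum_i\frac{\mu_i^2}{\gamma_i}\Big)\Big]. \tag{7}$$
*Both inequalities in (7) are equalities for $X=0$, $u=(s_1,\dots,s_n)$ and $t_i(s)=e^{\alpha s-\tau|s|}$ with $|\alpha|<\tau$.*

We prove this in Appendix A.2, following Ball (1991): bound each convex function from below by its tangents at contact points, then separate the factors by the Brascamp–Lieb inequality. Upper bounds on partition functions have also been derived from Hölder's inequality (Bouchard and Lakshminarayanan, 2015). The bounds here need no second optimization.

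The middle expression in (7) involves only the marginal means and variances that the algorithms of Seeger and Nickisch already use. For Laplace potentials $e^{-\tau_i|s|}$, the proof shows that $\tau_i\gamma_i=(\mu_i^2+z_i)^{1/2}$. Hence, for every design, filter matrix and data vector,

$$
0\le\log Z+\frac12\min\phi\le\frac n2\log\frac{2e}\pi+\frac n2\log\Big(1+\frac1n\sum_i\tau_i|\mu_i|\Big). \tag{8}
$$

The first term is about $0.274\,n$. By (6), the same quantity bounds $\mathrm{KL}(Q\,\|\,P(\cdot|y))$, and therefore also the error of the optimal Gaussian Kullback–Leibler bound.

## 5 Extensions

### 5.1 Unknown Noise Variance

Non-Gaussian base factors are useful when their Gaussian integrals remain explicit. Suppose there are $m\ge1$ observations with noise variance $\sigma^2$, and the potentials act on $u/\sigma$, as in (Seeger and Nickisch, 2008). Give $\sigma^{-2}$ a Gamma prior with shape $\alpha_0$ and rate $b_0/2$. We use the coordinates $\eta=1/\sigma$ and $v=\eta u$, familiar from Park and Casella (2008). The base factor becomes

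$$
P_0(v,\eta)=\eta^{N-1}\exp\big(-\tfrac12\|\eta y-Xv\|^2-\tfrac12b_0\eta^2\big),\qquad\eta>0,\quad N=m+2\alpha_0 .
$$

It is log-concave, so Theorem 3 applies with $\sigma$ integrated out. With centres at zero, the criterion is, up to a constant,

$$
\log|A|+N\log\Big(b_0+\min_u\Big[\|y-Xu\|^2+\sum_is_i^T\Gamma_i^{-1}s_i\Big]\Big)+\sum_ih_i(0,\Gamma_i).
$$

The potentials may also act on scaled residuals $\eta y_j-x_j^Tv$, since these are linear in $(v,\eta)$. This gives the type of objective that Roy et al. (2025) use for robust regression with unknown scale. They analyze it as a non-convex problem and prove convergence to a critical point. For log-concave error distributions, and provided the exponent $N$ is at least one, it is convex in the widths.

If $\sigma$ is to be estimated instead, apply Prékopa's theorem to the integral over $v$ alone. For log-concave potentials, the criterion is then jointly convex in $(\theta,\eta)$.

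### 5.2 Computation

For convex $V$ with conjugate $V^*$, inserting $V(s)=\sup_\xi[\xi^Ts-V^*(\xi)]$ into (1) gives

$$
h(a,\Gamma)=\sup_\xi\,[\,\xi^T\Gamma\xi+2\xi^Ta-2V^*(\xi)\,].
$$

The same calculation for a piecewise linear potential gives

$$
V(s)=\max_k(\xi_k^Ts+c_k)\quad\Longrightarrow\quad h(a,\Gamma)=\max_k\,(\xi_k^T\Gamma\xi_k+2\xi_k^Ta+2c_k). \tag{9}
$$

This covers hinge, $\varepsilon$-insensitive and multi-class hinge potentials with few linear pieces.

The double loop scheme of Seeger and Nickisch carries over. Since $\log|A|$ is concave in the matrices $\Gamma_i^{-1}$, it is bounded above by its tangent, $\sum_i\operatorname{tr}\Sigma_i\Gamma_i^{-1}$ plus a constant, with $\Sigma_i$ taken at the current point. For log-concave potentials, the resulting inner problem is jointly convex in $(u,\theta)$. The additional concave bound which they introduce for free centres is not needed.

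Convexity does not make $h$ easy to evaluate in high dimension. For $V(s)=\|s\|_1$, (9) gives $h(0,\Gamma)=\max_{\xi\in\{\pm1\}^d}\xi^T\Gamma\xi$, which includes the maximum cut problem. Large blocks call for a smaller bound family, and Theorem 3 covers that choice.

## 6 Discussion

Whether the Gaussian lower bound relaxation is convex for all designs is decided by log-concavity alone. Super-Gaussianity serves a different purpose: it lets the centres be tied to the widths without loss. When log-concavity fails, the defect of the potential gives the exact worst-case barrier height. When it holds, Theorem 4 supplements the lower bound with an upper bound.

Several things are not settled here. Potentials without a Gaussian lower bound, such as Poisson likelihoods with exponential link or hard constraints, can enter only through the base factor, whose integrals may be intractable. Part 2 of Theorem 3 is a worst-case statement, and a particular design may have no barriers even though its potentials are not log-concave. We do not claim that part 1 of Theorem 4 is sharp. Finally, that theorem concerns the partition function and does not bound the error in individual posterior variances.

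## A Further Details

### A.1 Proof of Theorem 3

**Part 1.** Add the inequalities of Theorem 1, part 3, to the convexity of $\psi$ from Theorem 2. The bound on $\beta$ follows by using the straight segment as the path.

**Part 2.** Choose $\varepsilon>0$, $\lambda\in(0,1)$ and points $x_-,x_+$ such that $x=(1-\lambda)x_-+\lambda x_+$ satisfies

$$
(1-\lambda)V(x_-)+\lambda V(x_+)\le V(x)-\delta'-2\varepsilon .
$$

Let $v=x_+-x_-$, $w_-=-\lambda$, $w_+=1-\lambda$ and $k=V(x_+)-V(x_-)$. Then $x_\pm=x+w_\pm v$, and for both signs

$$
V(x_\pm)-kw_\pm=(1-\lambda)V(x_-)+\lambda V(x_+)\le V(x)-\delta'-2\varepsilon. \tag{10}
$$

By (4), the bound family contains $\vartheta_\pm=(a_\pm,\Gamma_\pm)$ with

$$
R_{\vartheta_\pm}(x_\pm)+h(\vartheta_\pm)\le2V(x_\pm)+\varepsilon. \tag{11}
$$

Let $K=\max_\pm v^T\Gamma_\pm^{-1}v$. Take any $q$ so large that $3q\varepsilon>2+\log(1+qK)$.

*The model.* In $\mathbb R^{qd}$, put $u^0=(x,\dots,x)$ and $c=(v,\dots,v)$. Write each $u$ uniquely as $u^0+wc+u_\perp$ with $w\in\mathbb R$ and $u_\perp\perp c$. For $M>0$, choose an invertible $X$ and a vector $y$ such that

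$$
\|y-Xu\|^2=M\|u_\perp\|^2+(w-qk)^2 .
$$

Admissibility gives $Z<\infty$. We have $(X^TX)^{-1}=cc^T+M^{-1}\Pi$, where $\Pi$ is the orthogonal projector onto $c^\perp$. By (3), $\phi(\theta)$ differs by a constant from $\min_u\Phi(u,\theta)=\Phi(\hat u(\theta),\theta)$, where

$$
\Phi(u,\theta)=\log\frac{|A|}{|X^TX|}+M\|u_\perp\|^2+w^2-2qkw+\sum_i\big[R_{\theta_i}(s_i)+h(\theta_i)\big].
$$

*Two low points.* Let $\theta_\pm=(\vartheta_\pm,\dots,\vartheta_\pm)$ and $u_\pm=u^0+w_\pm c$. At $\theta_\pm$, the ratio $|A|/|X^TX|$ tends to $1+qv^T\Gamma_\pm^{-1}v$ as $M\to\infty$. By (10), (11) and $w_\pm^2\le1$,

$$
\lim_{M\to\infty}\Phi(u_\pm,\theta_\pm)\le\log(1+qK)+1+2qV(x)-2q\delta'-3q\varepsilon<L-2q\delta',
$$

where $L=2qV(x)-1$.

*A wall between them.* Suppose $w=0$. For every $\theta$ we have $|A|\ge|X^TX|$ and $R_{\theta_i}+h(\theta_i)\ge2V$. Therefore

$$
\Phi(u,\theta)\ge\inf_{u_\perp}\Big[M\|u_\perp\|^2+2\sum_iV(x+u_{\perp,i})\Big].
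$$

Since $V$ is continuous and bounded below by a linear function of the norm, the right side tends to $2qV(x)$ as $M\to\infty$.

Now fix $M$ so large that $\Phi\ge L$ whenever $w=0$, and $\Phi(u_\pm,\theta_\pm)\le L-2q\delta'$. The function $\Phi(\cdot,\theta_\pm)$ is convex and minimal at $\hat u(\theta_\pm)$, so it stays below $L$ on the segment from $u_\pm$ to $\hat u(\theta_\pm)$. This segment cannot meet the hyperplane $w=0$. Thus $\hat u(\theta_-)$ and $\hat u(\theta_+)$ lie on opposite sides of it.

The mean $\hat u(\theta)$ is continuous in $\theta$. Every path from $\theta_-$ to $\theta_+$ therefore contains a point whose mean has $w=0$. At that point $\min_u\Phi\ge L$, while $\min_u\Phi\le L-2q\delta'$ at both ends. Hence $\beta\ge2q\delta'$.

**Part 3.** For symmetric $C\succ0$, define

$$
\begin{aligned}
F(u,C,\theta)={}&\|y-Xu\|^2+\|XC\|_F^2-2\log|C|-n\log(2\pi e)\\
&+\sum_i\big[R_{\theta_i}(B_iu)+\operatorname{tr}(CB_i^T\Gamma_i^{-1}B_iC)+h_i(\theta_i)\big].
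\end{aligned}
$$

The minimum of $\operatorname{tr}(CAC)-2\log|C|$ is $n+\log|A|$, attained at $C=A^{-1/2}$. By (3), $\phi(\theta)=\min_{u,C}F$, attained at $(\hat u,A^{-1/2})$.

Every term of $F$ is jointly convex. In particular, each trace is a sum of terms $r^T\Gamma_i^{-1}r$ with $r$ linear in $C$. Evaluate $F$ at the midpoint of $(\hat u,C,\theta)$ and $(\hat u',C',\theta')$. The value is at least $\inf_\Theta\phi$. It is at most $(\phi(\theta)+\phi(\theta'))/2$ minus the midpoint convexity gaps of $\|y-Xu\|^2$ and $-2\log|C|$. These gaps are the two terms in the claim. The second is positive unless $C=C'$, by strict concavity of the log determinant. ∎

### A.2 Proof of Theorem 4

**Existence.** The growth condition makes each $h_i$ finite, so $\phi$ is a finite convex function and hence continuous. Take a minimizing sequence. By (6), both $\mathrm{KL}(Q\,\|\,P(\cdot|y))$ and all $\mathrm E_Q\Delta_i$ stay bounded.

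A log-concave density is at most $c_1e^{-c_2\|u\|}$ for some $c_1,c_2>0$. Therefore

$$
\mathrm{KL}(Q\,\|\,P(\cdot|y))\ge c_2\,\mathrm E_Q\|u\|-\log c_1-\tfrac12\log|2\pi eA^{-1}| .
$$

This forces $\hat u$, $A^{-1}$ and $A$ to stay bounded. As $B_i$ has full row rank, the density of $s_i$ under $Q$ is then uniformly bounded below on the unit ball. The quadratic functions $\Delta_i+V_i$ are thus bounded in $L^1$ of that ball, and along a subsequence they converge to quadratics $p_i\ge V_i$.

If the Hessian of $p_i$ had a null vector, $V_i$ would lie below an affine function on every line in that direction. Being convex, it would be affine on those lines, which is excluded. So the parameters converge to a minimum point. The same argument applies on the rays (5), which are relatively closed.

**Contact distributions.** Near a given $\theta_i$, the supremum in (1) can be restricted to a fixed compact set. By Danskin's theorem, the directional derivative of $h_i$ is the maximum over $x\in T_i$ of the directional derivative of $-R_{\theta_i}(x)$. Moreover,

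$$
\nabla_{\theta_i}\psi=\mathrm E_Q\nabla_{\theta_i}R_{\theta_i}(s_i),\qquad
-\nabla_\theta R_\theta(x)=\big(2\Gamma^{-1}(x-a),\ \Gamma^{-1}(x-a)(x-a)^T\Gamma^{-1}\big).
$$

Since $\phi$ is convex, $\theta$ is a minimum point if and only if, for each $i$, $\nabla_{\theta_i}\psi$ lies in the convex hull of $\{\nabla_{\theta_i}R_{\theta_i}(x):x\in T_i\}$. This says that a finitely supported distribution $\nu_i$ on $T_i$ has the same first and second moments as $s_i$ under $Q$.

At $x\in T_i$, the convex function $V_i$ is touched from above by the quadratic $\Delta_i+V_i$. Any subgradient of $V_i$ at $x$ equals the gradient of that quadratic, so $V_i$ lies above the quadratic's tangent plane. Hence

$$
\Delta_i(s)\le\tfrac12(s-x)^T\Gamma_i^{-1}(s-x)\qquad\text{for all } s\text{ and all }x\in T_i. \tag{12}
$$

**Decoupling.** We use the Brascamp–Lieb inequality in the form of Ball (1989). If unit vectors $w_j\in\mathbb R^n$ and weights $c_j>0$ satisfy $\sum_jc_jw_jw_j^T=I$, then for measurable $F_j\ge0$,

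$$
\int\prod_jF_j(w_j^Tx)^{c_j}\,dx\le\prod_j\Big(\int F_j\Big)^{c_j}.
$$

Let $G$ and $g$ be standard normal in $\mathbb R^n$ and $\mathbb R$. If only $\sum_jc_jw_jw_j^T\preceq I$, it follows that

$$
\mathrm E\prod_jf_j(w_j^TG)^{c_j}\le\prod_j\big(\mathrm Ef_j(g)\big)^{c_j}. \tag{13}
$$

To see this, complete the sum to $I$ with eigenvectors of the remainder, for which $f_j=1$. Then let $F_j$ be $f_j$ times the standard normal density.

Write $u=\hat u+A^{-1/2}G$ and $W_i=\Sigma_i^{-1/2}B_iA^{-1/2}$. Then $W_iW_i^T=I$, and $g_i=\Sigma_i^{-1/2}(s_i-\mu_i)=W_iG$. Diagonalize

$$
L_i=\Sigma_i^{1/2}\Gamma_i^{-1}\Sigma_i^{1/2}=\sum_j\ell_{ij}e_{ij}e_{ij}^T,\qquad\sum_j\ell_{ij}=\ell_i .
$$

The unit vectors $w_{ij}=W_i^Te_{ij}$ satisfy

$$
\sum_{i,j}\ell_{ij}w_{ij}w_{ij}^T=A^{-1/2}\Big(\sum_iB_i^T\Gamma_i^{-1}B_i\Big)A^{-1/2}\preceq I .
$$

Let $g_{ij}=w_{ij}^TG$. By (6) and (13), we obtain the implication

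$$
\Delta_i(s_i)\le\sum_j\ell_{ij}\log f_i(g_{ij})\ \text{ for all } i\quad\Longrightarrow\quad\mathcal E\le\sum_i\ell_i\log\mathrm Ef_i(g). \tag{14}
$$

It remains to choose the $f_i$. Drop the index $i$, and let $\xi=\Sigma^{-1/2}(x-\mu)$ with $x\sim\nu$. Then $\xi$ has mean zero and identity covariance, and (12) reads

$$
\Delta\le\tfrac12g^TLg-g^TL\xi+\tfrac12\xi^TL\xi \tag{15}
$$

for every $\xi$ in the support. We may average (15) over $\xi$ with any probability weights, and the weights may depend on $g$.

**Part 1.** Work in the eigenbasis of $L$. Let $\omega\in\{\pm1\}^d$ be the vector of signs of $g$, and put $\epsilon=1/(\sqrt d\,\rho)$. The function $1+\epsilon\,\omega^T\xi$ takes values in $[0,2]$ and has mean one. Under this reweighting, $\xi$ has mean $\epsilon\omega$, and the mean of $\xi^TL\xi$ is at most $2\operatorname{tr}L$. Averaging (15) gives

$$
\Delta\le\sum_j\ell_j\big(\tfrac12g_j^2-\epsilon|g_j|+1\big).
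$$

So we take $f(g)=\exp(\frac12g^2-\epsilon|g|+1)$, for which $\mathrm Ef(g)=e\sqrt{2/\pi}/\epsilon$. Now apply (14).

**Part 2.** Let $p=\Pr(\xi>0)\in(0,1)$. Average (15) once conditionally on $\xi>0$, and once conditionally on $\xi\le0$. This gives

$$
\Delta/\ell\le\tfrac12g^2+\min\{c_+-m_+g,\ c_-+m_-g\},
$$

where

$$
pm_+=(1-p)m_-=\tfrac12\mathrm E|\xi|,\qquad pc_++(1-p)c_-=\tfrac12 .
$$

The average of the two lines with weights $p$ and $1-p$ is the constant $\frac12$, so they cross at height $\frac12$. Taking $\log f$ to be the right side above, we get

$$
\mathrm Ef(g)=\frac{\sqrt e}{\sqrt{2\pi}}\Big(\frac1{m_+}+\frac1{m_-}\Big)=\frac{\sqrt{2e/\pi}}{\mathrm E|\xi|}.
$$

Since $\mathrm E|\xi|=\kappa/\sqrt z$, the claim follows from (14).

**Part 3.** On the ray (5), $R_\theta(x)=x^2/\gamma-2\alpha x+\alpha^2\gamma$. Danskin's theorem shows that, at a minimum over the rays, $r^2=\mu^2+z$ lies in the convex hull of $\{x^2:x\in T\}$. On the ray, $\Delta$ is a nonnegative convex function of $s^2$, so its zeros in $s^2$ form an interval. Hence $\pm r\in T$.

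The distribution with masses $(r\pm\mu)/(2r)$ at $\pm r$ has mean $\mu$ and variance $z$. By the optimality condition above, the point is a minimum over all Gaussian lower bounds. This distribution has $\kappa=z/r$, so part 2 gives the first inequality in (7). For a Laplace potential $T=\{\pm\tau\gamma\}$, so $r=\tau\gamma$ and $\mu^2/\gamma\le\tau|\mu|$, which was used in (8).

For the second inequality, let $\bar\ell=\sum_i\ell_i\le n$ and $S=\sum_i\mu_i^2/\gamma_i$. Since $\ell_i\mu_i^2/z_i=\mu_i^2/\gamma_i$, Jensen's inequality bounds the middle expression of (7) by

$$
\tfrac12\,\bar\ell\,\log\Big[\frac{2e}\pi\Big(1+\frac S{\bar\ell}\Big)\Big].
$$

This is increasing in $\bar\ell$, because $2e/\pi>1$.

Finally, the equality example factorizes, so it suffices to treat $n=1$. There $Z=2\tau/(\tau^2-\alpha^2)$, and the lower bound is $\sqrt{2\pi\gamma}\,e^{-(\tau^2-\alpha^2)\gamma/2}$. It is largest at $\gamma=1/(\tau^2-\alpha^2)$, where $z=\gamma$ and $\mu=\alpha\gamma$. Thus

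$$e^{2\mathcal E}=\frac{2e}\pi\cdot\frac{\tau^2}{\tau^2-\alpha^2}=\frac{2e}\pi\Big(1+\frac{\mu^2}z\Big),
$$

and both inequalities in (7) are equalities. ∎
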